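# Poisson-Averaged Learning Curves of Bounded Kernels: Borel Summability of the Equivalence Kernel Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Malka and Ringel compute learning curves of Gaussian process regression from a replica field theory. They expand around the equivalence kernel in inverse powers of the mean dataset size $\eta$. Datasets that miss a whole region of input space are exponentially rare in $\eta$, and so appear invisible to this expansion. We ask whether the expansion determines the learning curve nevertheless. We answer this for every bounded kernel, bounded target and input distribution, with a Poisson dataset size and a noise parameter $\sigma^2>0$. First, we replace the replica limit by an exact integral over one complex field. Second, we prove that at fixed $\sigma^2/\eta$ the replica series is Borel summable, and that its Borel sum is the exact learning curve for every $\eta>0$. Unless the kernel annihilates the target, the series itself diverges for all but countably many values of this ratio. Last, we show that at fixed $\sigma^2$ no non-constant learning curve is the Borel sum of a series in $1/\eta$.

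## 1 Introduction

Very wide neural networks predict like Gaussian processes (GPs), with either the NNGP kernel [Lee et al. (2018)] or the neural tangent kernel (NTK) [Jacot et al. (2018)]. Their learning curves are therefore averages of a matrix inverse over random datasets. Cohen, Malka & Ringel (2019), hereafter CMR, turned this average into a field theory by using replicas and a Poisson number of data points with mean $\eta$. Its Gaussian part is the equivalence kernel (EK) approximation, and the rest generates a perturbation series. CMR computed the first correction and proposed the series as a means of systematic improvement.

What does the whole series add up to? There is reason to doubt that the answer is the learning curve. A region of probability $p$ receives no data with probability $e^{-p\eta}$, and the error on such datasets can be large. Yet every coefficient in the expansion of $e^{-p\eta}$ in powers of $1/\eta$ vanishes.

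The question also has two readings. CMR count powers of $1/\eta$ at fixed noise $\sigma^2$, but leave the combination $\sigma^2/\eta$ unexpanded in their propagators. One may therefore hold either quantity fixed, and the two choices turn out to have opposite answers.

Our results hold for bounded kernels and targets, arbitrary input distributions and $\sigma^2>0$. **(1)** We express all Poisson-averaged moments of the prediction as absolutely convergent integrals over a single complex field. **(2)** At fixed $\sigma^2/\eta$, we prove that the replica series is Borel summable to the exact answer for all $\eta>0$, so it encodes the rare datasets completely. We also show that it diverges for all but countably many values of the ratio, unless the kernel annihilates the target. **(3)** At fixed $\sigma^2$, we prove that Borel summation in $1/\eta$ never yields a non-constant learning curve.

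## 2 Background

The EK approximation replaces the sum over data points by an integral [Sollich & Williams (2005)]. Poisson averaging was combined with replicas by Malzahn & Opper (2001), who treated the resulting action variationally. Sollich (1999) and Canatar et al. (2021) give self-consistent approximations, and Ringel et al. (2025) review the field-theoretic approach.

Among rigorous results, Mourtada & Rosasco (2022) bound the error from above for bounded features. Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) justify the self-consistent formula, up to polynomially small relative errors, under concentration assumptions on the features. Those estimates are approximations, whereas we seek an identity with no concentration assumption. They do reach regimes of vanishing ridge in which our constants are of no use. We know of no earlier summability theorem for the CMR series.

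Borel summability is classical for field theories without disorder [Eckmann et al. (1975)]. With quenched disorder it is more delicate. Bray et al. (1987) argued that it fails even for a zero-dimensional disordered spin model, which Álvarez et al. (2000) then summed by two successive Borel transformations.

Several of our tools are borrowed. Trading replicas for a determinant is the idea behind the supersymmetric method [Parisi & Sourlas (1979); Brézin et al. (1984)]. Dereziński et al. (2020) used the fact that Poisson averages commute with certain determinants to solve regression under a determinant-weighted surrogate design. Here the same fact is applied to the original design. Separating small from large fields is standard in constructive field theory [Rivasseau (1991)].

## 3 Field Theory With and Without Replicas

**Standing assumptions.** Inputs are drawn from a probability measure $\mu$. The kernel $K$ is the inner product of a measurable feature map into a separable real Hilbert space. The kernel and the measurable target $g$ are bounded, and we rescale so that
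$$K(x,x)\le1,\qquad |g(x)|\le1\qquad\text{for all }x.$$
We also write $K$ for the integral operator on $L^2(\mu)$. The noise parameter $\sigma^2$ is positive.

For a dataset $D=(x_1,\dots,x_N)$, let $K(D)$ be the Gram matrix and $k_y=(K(y,x_i))_i$. The prediction and the posterior covariance are
$$g_*(y)=k_y^T[K(D)+\sigma^2]^{-1}g(D),\qquad K_D(y,y')=K(y,y')-k_y^T[K(D)+\sigma^2]^{-1}k_{y'}.\tag{1}$$
The average $\langle\cdot\rangle_\eta$ takes $N$ to be Poisson with mean $\eta$ and the inputs to be i.i.d. from $\mu$.

By an *observable* $O$ we mean one of the three local quantities $g_*(y)$, $g_*(y)g_*(y')$ and $K_D(y,y')$, or one of
$$\mathcal E=\int(g-g_*)^2\,d\mu,\qquad \mathcal V=\int K_D(x,x)\,d\mu .$$
The learning curve of the target is $\langle\mathcal E\rangle_\eta$, and the matched-prior learning curve is $\langle\mathcal V\rangle_\eta$. Throughout,
$$\kappa=\sigma^2/\eta,\qquad h=1/\eta .$$

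### 3.1 The replica series

Let $f_1,\dots,f_M$ be $M\ge2$ independent centered real GPs with covariance $K$, and let $U=\frac12\sum_m(f_m-g)^2$. The CMR theory is
$$\mathcal Z_M=Z_{EK}^{-M}\;\mathbb E\Big[I(f)\exp\Big(-\eta\int\big(1-e^{-U/\sigma^2}\big)d\mu\Big)\Big],\qquad Z_{EK}=\mathbb E\,e^{-\frac1{2\kappa}\int(f_1-g)^2d\mu}.\tag{2}$$
For the three local observables the insertion $I$ is, respectively, $f_1(y)$, $f_1(y)f_2(y')$ and $f_1(y)(f_1(y')-f_2(y'))$. The exponent equals
$$-\frac1\kappa\int U\,d\mu+\frac{h}{2\kappa^2}\int U^2d\mu-\frac{h^2}{6\kappa^3}\int U^3d\mu+\cdots$$
Keep the first term in the exponent and expand the others. This gives a formal series $\sum_jA_j(M)h^j$ whose coefficients are polynomials in $M$. The *replica series* is $\sum_ja_jh^j$, where $a_j=A_j(0)$. For $\mathcal E$ and $\mathcal V$ it is obtained from the local series by linearity and integration.

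The $a_j$ depend on $\eta$ and $\sigma^2$ only through $\kappa$. For $O=g_*(y)$, the term $a_0$ is the EK prediction $f^{EK}(y)$, and $a_1h$ is the correction found by CMR. In this ordering the variance of $g_*$ enters at first order, although CMR drop it in their fixed-noise counting.

### 3.2 Removing the replicas

Let $\phi$ be a centered complex Gaussian field with $\mathbb E\,\phi(x)\overline{\phi(y)}=K(x,y)$ and $\mathbb E\,\phi(x)\phi(y)=0$. For a bounded function $w$, put
$$W[w]=\det\!\big(1+\kappa^{-1}Kw\big)\,\exp\Big(-\eta\int(1-w)\,d\mu\Big),\tag{3}$$
where the determinant is the Fredholm series
$$\det\!\big(1+\kappa^{-1}Kw\big)=\sum_{m\ge0}\frac{\kappa^{-m}}{m!}\int\det[K(x_i,x_j)]_{i,j\le m}\prod_{i\le m}w(x_i)\,d\mu^{\otimes m}.$$

**Theorem 1.** *Under the standing assumptions, for every $\eta>0$ and integer $p\ge0$,*
$$\big\langle g_*(y_1)\cdots g_*(y_p)\big\rangle_\eta=\mathbb E\Big[\phi(y_1)\cdots\phi(y_p)\;W\big[e^{-\bar\phi(\phi-g)/\sigma^2}\big]\Big],\tag{4}$$
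$$\big\langle K_D(y,y')\big\rangle_\eta=\mathbb E\Big[\phi(y)\overline{\phi(y')}\;W\big[e^{-|\phi|^2/\sigma^2}\big]\Big].\tag{5}$$
*Both expectations converge absolutely. The weight in (5) is positive and has mean one.*

The proof is in App. B. One explicit determinant does the work of the limit $M\to0$, and the same field serves for all moments.

## 4 Summing the Series

**Theorem 2.** *Under the standing assumptions, fix $\kappa>0$ and an observable $O$. Let $F(h)=\langle O\rangle_\eta$ at $\eta=1/h$ and $\sigma^2=\kappa/h$. There is a constant $A$, depending only on $\kappa$, with the following properties.*

*(i) $F$ extends holomorphically to $\operatorname{Re}h>0$. There, for every $n\ge0$,*
$$\Big|F(h)-\sum_{j<n}a_jh^j\Big|\le\max(1,|h|^2)\,A^{n+1}\,n!\,|h|^n .\tag{6}$$

*(ii) The Borel transform $B(t)=\sum_ja_jt^j/j!$ converges for $|t|<1/A$ and continues analytically along $[0,\infty)$. For every $\eta>0$, with $\sigma^2=\kappa\eta$,*
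$$\langle O\rangle_\eta=\eta\int_0^\infty e^{-\eta t}B(t)\,dt .\tag{7}$$

The proof is in Apps. C and D. Equation (7) is exact even for $\eta<1$, where the most likely dataset is empty. For large $\eta$, stopping at $n=\lfloor\eta/A\rfloor$ in (6) leaves an error exponentially small in $\eta$. At fixed $\kappa$ this holds uniformly over kernels, targets and input distributions.

The next result, proved in App. E, shows that ordinary summation would not suffice.

**Theorem 3.** *Under the standing assumptions, suppose $Kg\neq0$ in $L^2(\mu)$. Then the replica series of $\mathcal E$ has zero radius of convergence for all but countably many $\kappa>0$. The same holds for $\mathcal V$ whenever the operator $K$ is nonzero.*

At fixed noise, Borel summation fails as well (App. F).

**Theorem 4.** *Under the standing assumptions, fix $\sigma^2>0$ and an observable $O$. Suppose that (7) holds for all large $\eta$, with an absolutely convergent integral, for some function $B$ that is real-analytic on $(0,\infty)$. Then $\langle O\rangle_\eta$ does not depend on $\eta$.*

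Analyticity at $t=0$ is not assumed, so allowing fractional powers of $1/\eta$ does not help.

The following picture motivates the proofs. Rescaling $\phi$ by $\sigma$ in (5) formally gives the weight $e^{-\eta\mathcal S}$ times a determinant, where
$$\mathcal S[\phi]=\kappa\|\phi\|_K^2+\int\big(1-e^{-|\phi|^2}\big)d\mu .$$
At fixed $\kappa$ this action increases strictly to infinity along every ray. It therefore has no real saddle point other than zero. At fixed $\sigma^2$ only the second term is multiplied by $\eta$, and that term levels off at 1. The plateau represents the empty dataset, of weight $e^{-\eta}$.

For a kernel of finite rank, one could exploit the first observation by rotating the integration contour of every mode. Each rotated mode costs a constant factor, however, and ReLU network kernels have infinite rank. We rotate only a bounded number of modes, by a slightly incomplete angle, and control the rest by Gaussian isoperimetry.

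## 5 Application to Fully-Connected Networks

The NNGP and NTK kernels of fully-connected ReLU networks of any depth are continuous on the sphere. After rescaling, they satisfy the standing assumptions for every data distribution on the sphere.

For uniform data the coefficients can be made explicit. Let $\lambda_l$ be the eigenvalue of $K$ on harmonics of degree $l$, with multiplicity $\deg(l)$. Let $\Gamma(x,x')$ be the kernel with eigenvalues $\Gamma_l=\lambda_l/(\lambda_l+\kappa)$, and set
$$\gamma=\sum_l\deg(l)\,\Gamma_l,\qquad\gamma_2=\sum_l\deg(l)\,\Gamma_l^2 .$$
Let $\Theta_l$ be the degree-$l$ eigenvalue of the pointwise cube $\Gamma(x,x')^3$. For a harmonic $g$ of degree $l$, App. D gives, at fixed $\kappa$,
$$g-\langle g_*\rangle_\eta=(1-\Gamma_l)\Big[1+\frac{\gamma\Gamma_l}{\eta}+\frac{\Gamma_l\big(\gamma\gamma_2-\gamma^2(1-\Gamma_l)+\Theta_l\big)}{\eta^2}\Big]g+O(\eta^{-3}).\tag{8}$$
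The first two terms are those of CMR.

For the bias-free depth 2 kernels that they diagonalize, $\lambda_l>0$ when $l$ is even or $l=1$. Theorem 3 therefore applies to every bounded target with a component in one of these degrees.

## 6 Verification on a Solvable Case

Take $K\equiv1$, so that $\mathcal V=\sigma^2/(\sigma^2+N)$. Substituting $|\phi|^2=\sigma^2s$ in (5) and integrating by parts gives
$$\langle\mathcal V\rangle_\eta=\sigma^2\int_0^\infty s\,(\sigma^2+\eta e^{-s})\,e^{-\sigma^2s-\eta(1-e^{-s})}ds=\sigma^2\int_0^\infty e^{-\sigma^2s-\eta(1-e^{-s})}ds .$$
This agrees with direct averaging over $N$.

At fixed $\kappa$, the substitution $t=\kappa s+1-e^{-s}$ produces (7) with
$$B(t)=\Big[1+\mathrm W_0\big(\kappa^{-1}e^{(1-t)/\kappa}\big)\Big]^{-1},$$
where $\mathrm W_0$ is the principal Lambert function. Its derivatives at zero are
$$a_0=\frac{\kappa}{1+\kappa},\qquad a_1=\frac{\kappa}{(1+\kappa)^3},\qquad a_2=\frac{\kappa(2-\kappa)}{(1+\kappa)^5}.$$
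These match (8), since $\mathcal V=1-g_*$ for $g\equiv1$.

The function $B$ is analytic for $|\operatorname{Im}t|<\pi\kappa$ and blows up at $t=1+\kappa-\kappa\log\kappa\pm i\pi\kappa$. Hence the factorial in (6) cannot be removed. As $\kappa\to0$ these two points pinch the real axis at $t=1$, and $B$ tends to a step function. Its integral in (7) is $e^{-\eta}$, the probability of the empty dataset.

At fixed $\sigma^2=1$, by contrast, $\langle\mathcal V\rangle_\eta=(1-e^{-\eta})/\eta$. The series in $1/\eta$ stops after one term and loses the exponential.

## 7 Discussion and Outlook

For bounded kernels and targets, the CMR expansion determines the Poisson-averaged learning curve exactly, provided the EK propagator is left unexpanded. The rare datasets require no additional nonperturbative terms.

The constant $A$ that we obtain grows extremely fast as $\kappa\to0$, so Theorem 2 is not a practical error estimate at small ridge. We have not treated zero noise, unbounded kernels, finite width, or the expansion in $1/N$ at a fixed dataset size. We also do not know whether the exceptional set in Theorem 3 is always empty.

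## A Notation and Quoted Results

In Apps. C and D we write
$$C=K/\kappa,\qquad C(x,y)=\langle\psi(x),\psi(y)\rangle,\qquad b=\max(1,1/\kappa),$$
so that $|\psi(x)|^2\le b$. Regression with kernel $C$ and noise $1/h$ has prediction $g_*$ and posterior covariance $K_D/\kappa$.

We use three classical results.

**Nevanlinna–Sokal** [Sokal (1980)]. Let $F$ be holomorphic in the disc $\operatorname{Re}(1/h)>1/H$. Suppose that $|F(h)-\sum_{j<n}a_jh^j|\le cA^nn!|h|^n$ there for all $n$. Then $B(t)=\sum a_jt^j/j!$ converges for $|t|<1/A$ and continues analytically along $[0,\infty)$. Moreover $F(h)=h^{-1}\int_0^\infty e^{-t/h}B(t)\,dt$ in the disc, with absolute convergence.

**Gaussian isoperimetry** [Borell (1975)]. Let $\zeta$ have finitely many independent $N(0,\frac12)$ coordinates. If $\mathcal A$ is closed and $\mathbb P(\zeta\in\mathcal A)\ge\frac12$, then $\mathbb P(\operatorname{dist}(\zeta,\mathcal A)^2>s)\le e^{-s}$ for $s\ge0$.

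**Paley–Wiener–Schwartz** [Boas (1954), Ch. 6; Hörmander (1983), Thm. 7.3.1]. An entire function of exponential type at most $T$ that is bounded on the real axis is the Fourier transform of a distribution supported in $[-T,T]$.

## B Proof of Theorem 1

Take a jointly measurable version of $\phi$, obtained by expanding the feature map in an orthonormal basis. Fix $D$. By Gaussian integration,
$$\det\big(1+K(D)/\sigma^2\big)\prod_ie^{-|\phi(x_i)|^2/\sigma^2}$$
is a probability density relative to the law of $\phi$. Under the resulting law $\mathbb E_D$, the field is a centered circular Gaussian field with covariance $K_D$.

Put $L=\sigma^{-2}\sum_ig(x_i)\phi(x_i)$. Equation (1) gives $\mathbb E_D[\phi(y)\bar L]=g_*(y)$. Wick's theorem then gives
$$\mathbb E_D\big[\phi(y_1)\cdots\phi(y_p)\,\bar L^m/m!\big]=\delta_{mp}\,g_*(y_1)\cdots g_*(y_p).\tag{9}$$
Sum over $m$ and put $w=e^{-\bar\phi(\phi-g)/\sigma^2}$. We obtain
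$$g_*(y_1)\cdots g_*(y_p)=\mathbb E\Big[\phi(y_1)\cdots\phi(y_p)\det\big(1+K(D)/\sigma^2\big)\prod_iw(x_i)\Big].$$
Here $|w|\le e^{1/(4\sigma^2)}$, and the determinant is at most $(1+\sigma^{-2})^N$. Since $N$ has all exponential moments, we may average over $D$ inside the expectation.

Expand the determinant in principal minors. For any bounded $w$, the average of $\det(1+K(D)/\sigma^2)\prod_iw(x_i)$ at fixed $N$ is
$$\sum_m\binom Nm\sigma^{-2m}\Big(\int\det[K(x_i,x_j)]\prod_{i\le m}w(x_i)\,d\mu^{\otimes m}\Big)\Big(\int w\,d\mu\Big)^{N-m}.$$
Multiplying by $e^{-\eta}\eta^N/N!$ and summing over $N$ yields
$$\Big\langle\det\big(1+K(D)/\sigma^2\big)\prod_iw(x_i)\Big\rangle_\eta=W[w].\tag{10}$$
This proves (4). Starting instead from $K_D(y,y')=\mathbb E_D[\phi(y)\overline{\phi(y')}]$ proves (5). By (10), the weight in (5) is an average of positive probability densities. ∎

## C Derivative Bounds in the Right Half-Plane

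**Proposition 5.** *The function $F$ of Theorem 2 is holomorphic in $\operatorname{Re}h>0$. With $H=\max(1,|h|)$ and a constant $A$ depending only on $\kappa$,*
$$|F^{(n)}(h)|\le H^2A^{n+1}\,n!^2\qquad(n\ge0).$$

### C.1 Reduction to finite rank

It suffices to treat the local observables uniformly in $y,y'$, since the others follow by integration.

It also suffices to treat $\psi$ with values in $\mathbb R^J$, provided the constant does not depend on $J$. To see this, project a general $\psi$ onto the first $J$ vectors of an orthonormal basis. The observables converge for each dataset, and they obey $|g_*|\le hbN$ and $|K_D|\le1$. Their averages therefore converge for $h>0$. Vitali's theorem transfers holomorphy and the bounds to the limit.

Choose coordinates in which $\psi_1,\dots,\psi_J$ are orthogonal in $L^2(\mu)$. Let $\xi_j\in\mathbb R^2$ be independent with density $\pi^{-1}e^{-|\xi_j|^2}$, and set
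$$\Phi=\sum_j\xi_j\psi_j,\qquad\phi=\Phi_1+i\Phi_2,\qquad\tilde\phi=\Phi_1-i\Phi_2,\qquad Q=\phi\tilde\phi=\Phi_1^2+\Phi_2^2 .$$
These expressions extend holomorphically to complex $\xi_j$. For real $\xi_j$, the field $\phi$ has covariance $C$ and $\tilde\phi=\bar\phi$.

Introduce a complex parameter $\tau$, and put
$$v=\tau g\tilde\phi,\qquad w=e^{-hQ}\big(1+hv+\tfrac12h^2v^2\big),\qquad W=\det(1+Cw)\exp\Big(-\int\frac{1-w}h\,d\mu\Big).$$
Let $W_p$ be the coefficient of $\tau^p$ in $W$. Up to order $\tau^2$, the function $w$ agrees with $e^{-hQ+hv}$. So (9) and (10) give, for $h>0$,
$$F(h)=\mathbb E[\Pi\,W_p].\tag{11}$$
For the three local observables, $(\Pi,p)$ is $(\phi(y),1)$, $(\phi(y)\phi(y'),2)$ and $(\kappa\,\phi(y)\tilde\phi(y'),0)$ respectively. We also write
$$V=h^{-1}\int(1-e^{-hQ})\,d\mu .$$

Fix the following constants, all of which depend only on $b$:
$$\beta_0=\operatorname{arccot}b,\qquad\delta=\sin\beta_0,\qquad\Lambda=1+4b/\delta,\qquad\rho=2\Lambda+2,$$
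$$s_0=32\,b\,e^{2b\rho},\qquad\epsilon=\big(144\,b\rho^2e^{4b\rho}\big)^{-1}.$$
Call the mode $j$ *low* if $\int\psi_j^2d\mu>\epsilon$. There are $J_0\le b/\epsilon$ low modes. From now on $\xi\in\mathbb R^{2J_0}$ denotes their coefficients, and $\zeta$ denotes the remaining coefficients. Split $\Phi=\ell+\chi$ accordingly, and note that $\int|\ell|^2d\mu\le b|\xi|^2$.

We will evaluate $W_p$ on fields $\Phi=z\ell+\chi$ with $|z|=1$. On such fields, put
$$u=1+(|\ell|+|\chi|)^2,\qquad R=\|u\|_{L^{2n+2}(\mu)}.$$
Then $1+|Q|\le u$ and $|\phi|,|\tilde\phi|\le\sqrt u$.

### C.2 A pointwise bound

**Lemma 6.** *Suppose $|e^{-hQ}|\le\omega$ for a function $\omega\ge1$ with $\int\omega^2d\mu\le4$. Then*
$$|\partial_h^nW_p|\le e^{8+8b}H^2\,|e^{-V}|\,(n+8b+10R)^{2n+1}.$$

*Proof.* Take $|\tau|=1/(H\sqrt R)$, so that $|v|$ and $|hv|$ are at most $\sqrt{u/R}$. The polynomials $1+hv+h^2v^2/2$ and $v+hv^2/2$, and all their $h$-derivatives, are then bounded by $2(1+u/R)$.

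By Cauchy–Schwarz, $\int\omega u^id\mu\le2R^i$ for $i\le n+1$. Leibniz's rule gives, for $j\le n$,
$$\int|\partial_h^jw|\,d\mu\le\int2\omega(1+u/R)\,u^j\,d\mu\le8R^j .$$
Next,
$$\frac{1-w}h=\int_0^1Qe^{-shQ}ds-e^{-hQ}\big(v+\tfrac12hv^2\big).$$
The $j$th derivatives of these two terms have $L^1(\mu)$ norms at most $2R^{j+1}$ and $8R^j$. Their sum is at most $10R^{j+1}$. The first term integrates to $V$, so the exponential factor in $W$ has modulus at most $e^8|e^{-V}|$.

Let $S(j,k)$ denote the Stirling numbers of the second kind, and consider the Touchard polynomials
$$T_j(x)=\sum_kS(j,k)x^k=e^{-x}\sum_m\frac{m^jx^m}{m!}.$$
Faà di Bruno's formula bounds the $j$th derivative of the exponential factor by $e^8|e^{-V}|R^jT_j(10R)$.

Hadamard's inequality bounds each $m\times m$ determinant in the Fredholm series by $b^m$. Hence
$$|\partial_h^j\det(1+Cw)|\le\sum_m\frac{(8b)^m}{m!}\,m^jR^j=e^{8b}R^jT_j(8b).$$
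Since $\sum_j\binom njT_j(x)T_{n-j}(x')=T_n(x+x')$, we obtain
$$|\partial_h^nW|\le e^{8+8b}|e^{-V}|\,R^n\,T_n(8b+10R).$$
The inequality $S(n,k)\le\binom nkn^{n-k}$ gives $T_n(x)\le(n+x)^n$. Finally, Cauchy's estimate in $\tau$ costs a factor $|\tau|^{-p}\le H^2R$. ∎

We next bound the moments of the polynomial factor. Since $|\Pi|\le\max(1,\kappa)\sqrt{u(y)u(y')}$, define
$$P_n=\max(1,\kappa)\,e^{8+8b}\sqrt{u(y)u(y')}\;(n+8b+10R)^{2n+1}.$$
Let $\mathbb E'$ denote expectation with the variance of $\xi$ multiplied by $2/\delta$. Under both $\mathbb E$ and $\mathbb E'$, the variables $|\ell(x)|^2$ and $|\chi(x)|^2$ are exponential with mean at most $2b/\delta$. Thus $u(x)$ has $L^q$ norm at most $1+8bq/\delta$ for $q\ge1$.

By Jensen's inequality, the same bound holds for $R$ when $q\ge2n+2$. Taking $q=8n+4$ and using Hölder's inequality, we get
$$(\mathbb EP_n^2)^{1/2}\le A_1^{n+1}n!^2,\qquad(\mathbb E'P_n^2)^{1/2}\le A_1^{n+1}n!^2,\tag{12}$$
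where $A_1$ depends only on $\kappa$.

On real fields with $\operatorname{Re}h>0$, we may take $\omega=1$, and $|e^{-V}|\le e^{2/|h|}$. So (11) is holomorphic in this half-plane and may be differentiated under the expectation. This proves Proposition 5 for $|h|\ge1/s_0$.

For the rest of the proof, fix $h=|h|e^{i\theta}$ with $|h|<1/s_0$. By conjugation symmetry we may assume $0\le\theta<\pi/2$.

### C.3 The unrotated modes

Put
$$Y=\int|\chi|^2e^{|h||\chi|^2}d\mu,\qquad\mathcal G=\{|h|Y\le1\}.$$
Both depend only on $\zeta$.

**Lemma 7.** *We have $\mathbb P(\mathcal G^c)\le e^{-4/|h|}$ and $\mathbb E[1_{\mathcal G}\,e^{2\Lambda Y}]\le e^{2\Lambda s_0}+\Lambda$.*

*Proof.* Since $|h|\le1/(8b)$, we have $\mathbb E\int e^{4|h||\chi|^2}d\mu\le2$. Also $\mathbb E\int|\chi|^4d\mu\le2b^2$. By Markov's inequality, the closed set
$$\mathcal A=\Big\{\zeta:\ \int e^{4|h||\chi|^2}d\mu\le8,\quad\int|\chi|^4d\mu\le8b^2\Big\}$$
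has probability at least $\frac12$.

Let $s_0\le s\le1/|h|$. By isoperimetry, outside an event of probability $e^{-\rho s}$ we can write $\chi=\chi_0+f$. Here $\chi_0$ comes from a point of $\mathcal A$, and the coefficient vector of $f$ has squared norm at most $\rho s$.

Then $|f|^2\le b\rho s$ pointwise, and $\int|f|^2d\mu\le\epsilon\rho s$. In particular $|h||f|^2\le b\rho$ and $\int|f|^4d\mu\le b\epsilon\rho^2s^2$. Cauchy–Schwarz gives
$$Y\le2e^{2b\rho}\int\big(|\chi_0|^2+|f|^2\big)e^{2|h||\chi_0|^2}d\mu\le e^{2b\rho}\big(16b+6\rho s\sqrt{b\epsilon}\big)=\frac{s_0+s}2\le s .$$
Thus $\mathbb P(Y>s)\le e^{-\rho s}$ throughout this range.

Taking $s=1/|h|$ gives the first claim, because $\rho\ge4$. For the second,
$$\mathbb E[1_{\mathcal G}\,e^{2\Lambda Y}]\le e^{2\Lambda s_0}+\int_{s_0}^{1/|h|}2\Lambda\,e^{(2\Lambda-\rho)s}ds\le e^{2\Lambda s_0}+\Lambda.\qquad∎$$

### C.4 Rotating the low modes

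Set
$$\beta=\min(\theta,\beta_0),\qquad\alpha=\theta-\beta,\qquad z=e^{-i\alpha/2},\qquad\omega=e^{|h||\chi|^2/2}.$$

**Lemma 8.** *On the field $\Phi=z\ell+\chi$, we have $|e^{-hQ}|\le\omega$ and*
$$\operatorname{Re}\big(z^2|\xi|^2+V\big)\ge\tfrac12\delta|\xi|^2-\Lambda Y .$$

*Proof.* For $0\le s\le1$, let $Q_s$ and $V_s$ be the values of $Q$ and $V$ on the field $z\ell+s\chi$. Minimizing over $\ell$ gives
$$\frac{\operatorname{Re}(hQ_s)}{|h|}=\cos\beta\,|\ell|^2+2s\cos\tfrac{\theta+\beta}2\;\ell\cdot\chi+s^2\cos\theta\,|\chi|^2\ge-\frac{\sin^2(\alpha/2)}{\cos\beta}\,|\chi|^2 .$$
Because $\alpha+\beta<\pi/2$, we have $\cos\beta\ge\sin\alpha\ge2\sin^2(\alpha/2)$. Hence $|e^{-hQ_s}|\le\omega$ for all $s$, which includes the first claim.

Now $\partial_sV_s=\int(\partial_sQ_s)e^{-hQ_s}d\mu$. Therefore
$$|V-V_0|\le\int\big(2|\ell||\chi|+|\chi|^2\big)\omega\,d\mu\le\frac\delta{4b}\int|\ell|^2d\mu+\Lambda\int|\chi|^2\omega^2d\mu\le\frac\delta4|\xi|^2+\Lambda Y .$$

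To bound $V_0$, write $q=|h||\ell(x)|^2$. The real part of its integrand is
$$|h|^{-1}\big[\cos\theta-e^{-q\cos\beta}\cos(\theta+q\sin\beta)\big].$$
If $q\sin\beta\le\pi$, the angle $\theta+q\sin\beta$ lies in $[\theta,2\pi-\theta]$, so the bracket is nonnegative. If $q\sin\beta>\pi$, the bracket is at least
$$-e^{-\pi\cot\beta}\ge-\frac{q\sin\beta}{\pi}\,e^{-\pi b}\ge-\frac{q\delta}{4b}.$$
Integrating over $x$ gives $\operatorname{Re}V_0\ge-\frac\delta4|\xi|^2$.

Finally, $\alpha\le\pi/2-\beta_0$ gives $\operatorname{Re}z^2\ge\delta$. Adding the three estimates proves the lemma. ∎

### C.5 Proof of Proposition 5

Differentiate (11) first. Then split $\mathbb E[\Pi\,\partial_h^nW_p]$ over $\mathcal G$ and $\mathcal G^c$.

On $\mathcal G^c$ we keep real fields. By Lemmas 6 and 7 and (12), this part is at most
$$H^2e^{2/|h|}\,\mathbb P(\mathcal G^c)^{1/2}(\mathbb EP_n^2)^{1/2}\le H^2A_1^{n+1}n!^2 .$$

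On $\mathcal G$, fix $\zeta$ and consider
$$\mathcal J(\varsigma)=\Big(\frac{\varsigma^2}\pi\Big)^{J_0}\int_{\mathbb R^{2J_0}}e^{-\varsigma^2|\xi|^2}\big(\Pi\,\partial_h^nW_p\big)\big|_{\Phi=\varsigma\ell+\chi}\;d\xi .$$
Let $\varsigma$ range over the open sector around the positive axis in which $\operatorname{Re}\varsigma^2>0$ and $\operatorname{Re}(h\varsigma^2)>0$. Since $\chi$ is bounded, $\operatorname{Re}(hQ)$ is bounded below, uniformly in $x$ and $\xi$ and locally uniformly in $\varsigma$. The integrand is thus dominated by a Gaussian times a polynomial, and $\mathcal J$ is holomorphic.

A change of variables shows that $\mathcal J$ is constant for $\varsigma>0$. It is therefore constant on the sector, which contains $z$. Hence $\mathcal J(1)=\mathcal J(z)$.

On $\mathcal G$ we have $\int\omega^2d\mu\le1+|h|Y\le2$, so Lemma 6 applies to the rotated field. With Lemma 8, the contribution of $\mathcal G$ is at most
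$$H^2(2/\delta)^{J_0}\,\mathbb E'\big[1_{\mathcal G}\,e^{\Lambda Y}P_n\big]\le H^2(2/\delta)^{b/\epsilon}\big(e^{2\Lambda s_0}+\Lambda\big)^{1/2}A_1^{n+1}n!^2 .$$
All the constants depend only on $\kappa$. ∎

## D Proof of Theorem 2

### D.1 Summability

By Proposition 5, each derivative of $F$ has a limit as $h\to0$ in the half-plane. Write these limits as $j!\,\hat a_j$. Taylor's formula along the segment from $0$ to $h$ gives (6), with $\hat a_j$ in place of $a_j$.

The Nevanlinna–Sokal theorem then applies on every disc $\operatorname{Re}(1/h)>1/H$. Letting $H\to\infty$ gives (ii) for all $\eta>0$. It remains to prove $\hat a_j=a_j$, and it suffices to do so for local observables.

### D.2 The coefficients are those of the replica method

For an integer $M\ge2$, the exponent in (2) is nonpositive. Its $j$th derivative in $h\ge0$ is bounded by $\int(U/\kappa)^{j+1}d\mu$, which has all moments. Hence $\sum_jA_j(M)h^j$ is the asymptotic series of $\mathcal Z_M$ as $h\downarrow0$.

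The Poisson formula $\langle\prod_iw(x_i)\rangle_\eta=e^{-\eta\int(1-w)d\mu}$ also gives
$$\mathcal Z_M=\big\langle(Z_D/Z_{EK})^M\,O\big\rangle_\eta,\qquad Z_D=\mathbb E\,e^{-\sum_i(f_1(x_i)-g(x_i))^2/2\sigma^2}\le1 .\tag{13}$$
The right side makes sense for every real $M\ge0$, and we now expand it directly.

Let $\mathsf t(x)=(\psi\otimes\psi,\;g\psi,\;g^2,\;|\psi|^2)$, using the Hilbert–Schmidt norm on the first entry. This is a bounded map into a Hilbert space. Put
$$X=h\sum_i\mathsf t(x_i)=(S,\mathsf u,X_3,X_4),\qquad\bar X=\int\mathsf t\,d\mu .$$
In terms of $X$,
$$g_*(y)=\langle\psi(y),(1+S)^{-1}\mathsf u\rangle,\qquad K_D(y,y')=\kappa\langle\psi(y),(1+S)^{-1}\psi(y')\rangle,$$
$$-2\log Z_D=X_4+\log{\det}_2(1+S)+\kappa^{-1}\big(X_3-\langle\mathsf u,(1+S)^{-1}\mathsf u\rangle\big).$$
Here ${\det}_2$ is the regularized determinant, which is analytic on Hilbert–Schmidt operators. So $O$ and $\log Z_D$ are analytic functions of $X$ near $\bar X$, and $Z_D=Z_{EK}$ at $\bar X$. Every derivative of $(Z_D/Z_{EK})^MO$ at $\bar X$ is consequently a polynomial in $M$.

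The $k$th cumulant of $X$ is $h^{k-1}\int\mathsf t^{\otimes k}d\mu$. By the moment–cumulant formula, its $k$th central moment is a polynomial in $h$ divisible by $h^{\lceil k/2\rceil}$. In particular $\langle\|X-\bar X\|^{2k}\rangle_\eta=O(h^k)$.

On the range of $X$, the function $(Z_D/Z_{EK})^MO$ is $O(1+\|X\|^2)$. For $k\ge1$, it therefore differs from its Taylor polynomial of degree $2k-1$ by $O(\|X-\bar X\|^{2k})$ on the whole range.

Averaging shows that, for every real $M\ge0$, the right side of (13) has an asymptotic series whose coefficients are fixed polynomials in $M$. Asymptotic series are unique. So these polynomials equal $A_j(M)$ at all integers $M\ge2$, and they equal $\hat a_j$ at $M=0$. Thus $\hat a_j=A_j(0)=a_j$. ∎

### D.3 The second-order term

Let $r=g-f^{EK}$, let $\Gamma=C(1+C)^{-1}$, and let $\nu=h\sum_i\delta_{x_i}-\mu$. Subtracting the normal equations for $g_*$ and $f^{EK}$ gives
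$$(g-g_*)(y)=r(y)-\int\Gamma(y,x)\,(g-g_*)(x)\,d\nu(x).$$
Iterating this identity produces the Taylor expansion used in D.2.

Order $h$ comes from the second cumulant of $\nu$. Order $h^2$ comes from the third cumulant and from the three pairings of four copies of $\nu$.

For uniform data and a harmonic of degree $l$, we have $r=(1-\Gamma_l)g$ and $\Gamma(x,x)=\gamma$. The second cumulant contributes $\gamma\Gamma_lr$, and the third contributes $-\gamma^2\Gamma_lr$. The pairings $(12)(34)$, $(14)(23)$ and $(13)(24)$ contribute $\gamma^2\Gamma_l^2r$, $\gamma\gamma_2\Gamma_lr$ and $\Theta_l\Gamma_lr$. Together these give (8).

## E Proof of Theorem 3

Let $F_N(z)$ be the average of $\mathcal E$ or $\mathcal V$ over datasets of fixed size $N$, with $\sigma^2=z$. By (1), it is holomorphic outside $[-N,0]$, including at infinity, and
$$|F_N(z)|\le\big(1+N/d(z)\big)^2,\qquad d(z)=\operatorname{dist}\big(z,(-\infty,0]\big).\tag{14}$$

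Write $F_N(z)=\sum_jc_j(N)z^{-j}$ near infinity. Expanding the matrix inverse expresses $c_j(N)$ as a sum of bounded terms over $j$-tuples of data indices. The tuples with distinct indices give the leading order in $N$. Thus $c_1=O(N)$, $c_2=O(N^2)$, and
$$c_3(N)=-\Delta N^3+O(N^2),\tag{15}$$
where $\Delta=4\langle g,K^3g\rangle$ for $\mathcal E$ and $\Delta=\operatorname{tr}K^4$ for $\mathcal V$. By hypothesis, $\Delta>0$.

Consider
$$G_\kappa(z)=\sum_N\frac{(z/\kappa)^N}{N!}F_N(z),$$
which is holomorphic off $(-\infty,0]$. Suppose the replica series at $\kappa$ has a positive radius of convergence. Termwise integration of (7) then gives
$$G_\kappa(z)=e^{z/\kappa}\sum_ja_j(\kappa/z)^j$$
for large $z>0$. Hence $G_\kappa$ extends holomorphically to a neighborhood of $\{|z|\ge z_0\}$, for some integer $z_0\ge1$.

Assume this happens for uncountably many $\kappa$. Then one value of $z_0$ works for a set of $\kappa$ with an accumulation point in $(0,\infty)$.

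For $L>z_0$, let $\mathcal C_L$ be the boundary of the rectangle $[-L,-z_0]\times[-1,1]$. For these $\kappa$ and every integer $m$, Cauchy's theorem gives
$$0=\sum_N\frac{\kappa^{-N}}{N!}\oint_{\mathcal C_L}(z+z_0)^2(z+L)^2z^{N-m}F_N(z)\,dz .$$
Termwise integration is justified by (14), because the two squared factors compensate $d(z)^{-2}$ where the contour crosses the real axis.

The right side is entire in $1/\kappa$, and its zeros accumulate. So all its coefficients vanish. Taking $m=N$ yields
$$\oint_{\mathcal C_L}(z+z_0)^2(z+L)^2F_N(z)\,dz=0 .$$
Fix $N$ and $L_0>\max(N,z_0)$. For $L\ge L_0$, the contour can be shrunk to $\mathcal C_{L_0}$. The coefficient of $L^2$ then gives
$$\oint_{\mathcal C_{L_0}}(z+z_0)^2F_N(z)\,dz=0 .$$

Now add the integral over the boundary $\mathcal C'$ of $[-z_0,1]\times[-1,1]$. The common edge cancels, and the combined contour surrounds $[-N,0]$. Therefore
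$$c_3(N)+2z_0c_2(N)+z_0^2c_1(N)=\frac1{2\pi i}\oint_{\mathcal C'}(z+z_0)^2F_N(z)\,dz .$$
The contour $\mathcal C'$ does not depend on $N$, so the right side is $O(N^2)$ by (14). This contradicts (15). ∎

## F Proof of Theorem 4

At fixed $\sigma^2$, the fixed-size averages of any observable satisfy $|F_N|\le c(1+N)^2$. Hence
$$f(\eta)=\langle O\rangle_\eta=e^{-\eta}\sum_NF_N\,\eta^N/N!$$
is entire of exponential type at most 2. So is $E(\eta)=(f(\eta)-f(0))/\eta$.

By hypothesis and analytic continuation, there is an $\eta_0>0$ such that
$$E(\eta)=\int_0^\infty e^{-\eta t}\big(B(t)-f(0)\big)\,dt\qquad(\operatorname{Re}\eta\ge\eta_0).$$
Thus $s\mapsto E(\eta_0+is)$ is the Fourier transform of the integrable function $1_{t>0}\,e^{-\eta_0t}(B(t)-f(0))$. In particular it is bounded for real $s$.

By the Paley–Wiener–Schwartz theorem, $B(t)=f(0)$ for $t>2$. Since $B$ is real-analytic, $B\equiv f(0)$ on $(0,\infty)$. Hence $E\equiv0$, and $f$ is constant. ∎
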